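# Parametric instability of the second order ensemble Langevin method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian targets, the mean-field limit of the second order ensemble Langevin method of Liu, Stuart and Wang is locally stable at every damping $\gamma>0$. We ask whether the mean of a *finite* ensemble is stable, and show that it need not be. With $I$ particles in $\mathbb R^N$, $4\le I\le 2N+2$ and weak damping, the mean almost surely becomes exponentially large, and there is no invariant density. The growth rate divided by $\gamma$ tends to infinity as $\gamma\to0$, which fails for every larger $I$. A universal multiple of $N$ particles restores stability at weak damping, and for $N=1$ we find the limiting rate exactly. For every $I\ge N+2$ and every $\gamma$, sufficiently high moments grow exponentially.

**Keywords.** Sampling; ensemble method; second order Langevin equation; Lyapunov exponent; parametric resonance.

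## 1. Introduction

### 1.1. Set-Up

To sample a density proportional to $e^{-\Phi}$ on $\mathbb R^N$, Liu, Stuart and Wang [13] evolve $I$ particles by
$$
dq^{(i)}=p^{(i)}dt,\qquad dp^{(i)}=-\big(X\nabla\Phi(q^{(i)})+\gamma p^{(i)}\big)dt+\sqrt{2\gamma/I}\,\sum_{j=1}^I(q^{(j)}-\bar q)\,dW^{(i)}_j. \tag{1.1}
$$
Here $\bar q$ is the mean position, $X=I^{-1}\sum_j(q^{(j)}-\bar q)(q^{(j)}-\bar q)^\top$, and the $W^{(i)}_j$ are independent Brownian motions. We study Gaussian targets. These include linear inverse problems, for which (1.1) coincides with its gradient-free version. By affine invariance [13, Section 4.2] we may take $\Phi(q)=|q|^2/2$.

Averaging (1.1) over the particles gives
$$
\ddot{\bar q}+\gamma\dot{\bar q}+X(t)\bar q=\text{noise}.
$$
The first order analogue, $\dot{\bar q}=-X(t)\bar q+\text{noise}$, never amplifies a displacement, whatever $X$ does. In the second order method, however, $X$ is the stiffness of an oscillator, and in a finite ensemble it keeps fluctuating. *Can an ensemble destabilize its own mean by parametric resonance, and how many particles prevent this?*

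### 1.2. Literature Review

The first order ensemble Kalman sampler is due to [7]. With a finite-size correction it preserves the product target and is ergodic for $I\ge N+2$ [8]. Tan and Chen prove geometric ergodicity of the corrected system [15] and, for Gaussian targets and initial laws, propagation of chaos uniformly in time [16]. The kinetic ensemble samplers of [5, 12] preserve the target by construction. An ergodicity theorem for a kinetic variant is also reported in [16, Section 1.2]; we have not consulted that work.

For (1.1), the analysis in [13] concerns the mean-field limit, and we know of no long-time result at finite $I$. Divergence of ensemble methods has been proved for Euler discretizations [15] and for a specially constructed filtering problem [11]. The instability found here occurs in continuous time, for the standard normal target.

Noise acting on shear is a classical source of positive Lyapunov exponents [2, 14]. We borrow from Bedrossian, Blumenthal and Punshon-Smith [3] the strategy of assuming that the exponent is $O(\gamma)$ and ruling out the resulting zero-noise limit. Their regularity theory is replaced here by explicit identities, since our noise degenerates when the ensemble collapses. We also use log-determinant barriers, as in [8], a cross term in the style of [17], and the resolvent barrier of [1]. Lax pairs for matrix quartic oscillators go back to [6].

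### 1.3. Our Contributions

1. We prove exponential instability at weak damping, in every dimension, whenever $4\le I\le2N+2$.
2. We show that, for $I\ge4$, these are exactly the sizes at which the growth rate divided by $\gamma$ tends to infinity.
3. We prove stability at weak damping for $I\ge10^4N$. The number of particles needed is therefore of order $N$.
4. For $N=1$ and $I\ge5$ we compute the limiting rate exactly.
5. We show that no ensemble size $I\ge N+2$ and no damping keeps all moments bounded.

Section 2 separates the mean from the deviations. Sections 3 and 4 treat small and larger ensembles, and Section 5 concludes. Proofs are in the appendix, Section 6.

## 2. Mean and Deviations

Let $n=I-1$, and let the columns of $O\in\mathbb R^{I\times n}$ be an orthonormal basis of $(1,\dots,1)^\perp$. Set $Q=I^{-1/2}(q^{(1)},\dots,q^{(I)})O$ and define $P$ likewise. Then $X=QQ^\top$, and (1.1) becomes
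$$
\begin{aligned}
dQ&=P\,dt,& dP&=-(XQ+\gamma P)\,dt+\sqrt{2\gamma/I}\;Q\,dB,\\
d\bar q&=\bar p\,dt,& d\bar p&=-(X\bar q+\gamma\bar p)\,dt+\sqrt{2\gamma/I}\;Q\,db,
\end{aligned}\tag{2.1}
$$
with independent standard Brownian motions $B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$.

Given $B$, the ensemble mean $\bar z=(\bar q,\bar p)$ is Gaussian. Its conditional expectation $m=(u,v)$ solves
$$
\dot u=v,\qquad \dot v=-Xu-\gamma v,\qquad m_0=\bar z_0. \tag{2.2}
$$
This equation also governs the displacement between two translated ensembles driven by the same noise. Define
$$
\lambda_-=\liminf_{t\to\infty}t^{-1}\mathbb E\log|m_t|,\qquad \lambda_+=\limsup_{t\to\infty}t^{-1}\mathbb E\log|m_t|,
$$
and
$$
M=Q^\top P-P^\top Q,\qquad \omega=P^\top u-Q^\top v,\qquad k=\min(N,\lfloor n/2\rfloor).
$$

**Definition 2.1.** An initial ensemble is *nondegenerate* if $\operatorname{rank}M=2k$ and $\omega\neq0$.

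This excludes only a proper algebraic set of initial ensembles.

## 3. Small Ensembles

Our main result is proved in Subsection 6.3.

**Proposition 3.1.** *Let $4\le I\le2N+2$ and $K>0$. There is $\gamma_0=\gamma_0(N,I,K)>0$ such that, for $0<\gamma<\gamma_0$ and every nondegenerate initial ensemble, $\lambda_-\ge K\gamma$ and*
$$
\liminf_{t\to\infty}t^{-1}\mathbb E\log|\bar z_t|\ge K\gamma,\qquad \limsup_{t\to\infty}t^{-1}\log|\bar z_t|\ge K\gamma\quad\text{almost surely}.
$$
*For such $\gamma$, every invariant probability measure of (1.1) gives zero mass to the nondegenerate ensembles.*

**Remark 3.2.** All moments of $(Q,P)$ stay bounded (Subsection 6.1). The cloud thus keeps a bounded size while its centre escapes.

## 4. Larger Ensembles

The next result, proved in Subsection 6.4, shows that the bound $2N+2$ in Proposition 3.1 is sharp.

**Proposition 4.1.** *Let $I\ge2N+3$. The following hold uniformly over nondegenerate initial ensembles.*

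1. *For every $\gamma>0$, $\lambda_+\le\gamma N/(I-2N-2)$.*
2. *If $I\ge10^4N$ and $\gamma$ is small enough, depending on $N$ and $I$, then $\lambda_+\le-10^{-4}\gamma$. Moreover (1.1) has an invariant probability measure under which $X$ is almost surely positive definite.*
3. *If $N=1$, then*
$$
\lim_{\gamma\to0}\frac{\lambda_\pm}{\gamma}=\frac{5-I}{2(I-4)}.
$$

Thus on the line, at weak damping, four particles are unstable, five are critical, and six or more are stable. As $I\to\infty$ the formula tends to the mean-field value $-1/2$.

Resonance remains visible in the tails even for large ensembles. We prove the following in Subsection 6.5.

**Proposition 4.2.** *For every $I\ge N+2$ and $\gamma>0$ there is $p<\infty$ such that $\mathbb E|\bar z_t|^p$ grows at least exponentially from every initial ensemble with $\det X>0$. Every invariant probability measure that charges $\{\det X>0\}$ has infinite $p$-th moment.*

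## 5. Conclusions

Momentum gives the ensemble sampler an instability that is absent from the first order method and from the linearized mean-field model. At weak damping, order $N$ particles are necessary and sufficient to remove it.

We do not locate the exact stability threshold between $2N+2$ and $10^4N$, nor treat $I\le3$. The value of $\gamma_0$ comes from compactness. Hence we make no claim about the Darcy experiments of [13], which use $\gamma=1$, although two of their three ensemble sizes satisfy $I\le2N+2$.

## 6. Appendix

### 6.1. Preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $M^+$ for the pseudoinverse. Constants $c,C>0$ may depend on $N$ and $I$. The word "poly" denotes a polynomial bound in $(Q,P)$.

**Generator and first integrals.** Let $\partial_{il}$ differentiate $P$ in the direction $Qe_ie_l^\top$. The generator of $(Q,P,m)$ is $\mathcal L=\mathcal L_0+\gamma\mathcal L_1$, where $\mathcal L_0$ generates the flow at $\gamma=0$ and
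$$
\mathcal L_1=\mathcal N-\mathcal F,\qquad\mathcal N=\frac1I\sum_{i,l}\partial_{il}^2,\qquad\mathcal F=P\cdot\nabla_P+v\cdot\nabla_v .
$$
Put $\Gamma(f,g)=I^{-1}\sum\partial_{il}f\,\partial_{il}g$ and $\Gamma(f)=\Gamma(f,f)$. Define
$$
Z=\begin{pmatrix}Q\\P\end{pmatrix},\quad A=Q^\top Q,\quad A_i=Ae_i,\quad y=Q^\top u,\quad E=P^\top P+\tfrac12A^2,\quad H=\tfrac12\operatorname{tr}E.
$$
Differentiation shows that $M,\omega,H$ are first integrals of $\mathcal L_0$, and that
$$
\mathcal L_0E=\tfrac12[M,A],\quad \mathcal L_0(Q^\top P)=P^\top P-A^2,\quad \mathcal L_0(2P^\top v+Ay)=A\omega+My. \tag{6.1}
$$
The function $\tilde H=1+H+\frac\gamma2\langle Q,P\rangle+\frac{\gamma^2}4|Q|^2$ is comparable to $1+H$, and
$$
\mathcal L\tilde H=\gamma\big(\tfrac nI|Q|^2-\tfrac12|P|^2-\tfrac12|A|^2\big),\qquad\Gamma(\tilde H)\le C\tilde H^{3/2}.
$$
Hence $\mathcal L\tilde H^r\le\gamma(C_r-c\tilde H^r)$ for each $r\ge1$, with constants uniform in $\gamma\le1$. Solutions are therefore global, and $(Q,P)$ has bounded moments. The asymptotic bounds are uniform in $\gamma\le1$ and in the initial state.

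**Exterior forms.** Regard $\omega$ and the rows $Q_\alpha,P_\alpha$ as one-forms on $\mathbb R^n$, and $M$ as $\sum_\alpha Q_\alpha\wedge P_\alpha$. Write $M_j=M^{\wedge j}/j!$, with $M_{-1}=0$, and let $\iota$ denote contraction.

Consider expressions built by wedge products from the rows of $Z$, with coefficients independent of $P$. On these, $\partial_{il}=e_l\wedge\delta_i$, where $\delta_i$ is the formal antiderivation with
$$
\delta_iQ_\alpha=0,\qquad\delta_iP_\alpha=Q_{\alpha i},\qquad\text{so that}\qquad\delta_iM=-A_i,\qquad\delta_i\omega=y_i .
$$
Let $\Theta$ be a list of such $s$-forms, $1\le s\le n$. Put $\Theta'=(\delta_i\Theta)_i$, and call $d=n-s+1$ the *dimension* of $\Theta$. We have $\partial_{il}^2\Theta=0$ and $\sum_l|e_l\wedge\delta_i\Theta|^2=d|\delta_i\Theta|^2$. Together with $|x\wedge\delta_i\Theta|\le|x||\delta_i\Theta|$, these give
$$
\mathcal N|\Theta|^2=\frac{2d}I|\Theta'|^2,\qquad\Gamma(|\Theta|^2)\le\frac4I|\Theta|^2|\Theta'|^2. \tag{6.2}
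$$
Consequently, for $\eta\ge0$,
$$
\mathcal N\log(\eta+|\Theta|^2)\ge\frac{2(d-2)}I\frac{|\Theta'|^2}{\eta+|\Theta|^2},\qquad
\mathcal N\sqrt{\eta+|\Theta|^2}\ge\frac{\eta|\Theta'|^2}{I(\eta+|\Theta|^2)^{3/2}}. \tag{6.3}
$$
Call $(Q,P)$ *closed* if $(0,Qe_i)=Zc_i$ for some vectors $c_1,\dots,c_n$. At such a point $\delta_i=\iota_{c_i}$, and equality holds in (6.2) for a decomposable form.

Set $\xi_j=(Q_\alpha\wedge M_{j-1})_\alpha$ and $\zeta_j=(P_\alpha\wedge M_{j-1})_\alpha$, viewed as matrices with $N$ rows. Define
$$
\Delta_j=|M_j|^2,\qquad T_j=|Q^\top\xi_j|^2=|M_j'|^2,\qquad R_j=|\zeta_j|^2+\tfrac12T_j.
$$
Then $\mathcal F\Delta_j=2j\Delta_j$ and $0\le\mathcal FR_j\le2jR_j$.

Write $M=\sum_r\nu_rf_r\wedge f_r'$ in orthonormal normal form, with $\nu_1\ge\nu_2\ge\dots\ge0$. Let $\Pi_r$ project onto the $r$-th plane, and put $\mathcal E_r=\operatorname{tr}(E\Pi_r)$. The quadratic form $x\mapsto|x\wedge M_{j-1}|^2$ has matrix
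$$
F_j=\sum_{|S|=j-1}\Big(\prod_{r\in S}\nu_r^2\Big)\Big(\mathrm{Id}-\sum_{r\in S}\Pi_r\Big),
$$
which commutes with $M$. By (6.1), $R_j=\operatorname{tr}(EF_j)$ and $\mathcal E_r$ are first integrals.

Since $\nu_r=Qf_r\cdot Pf_r'-Pf_r\cdot Qf_r'$, and $|Qf|^2\le|Af|$ for unit $f$, we have $\nu_r\le C\mathcal E_r^{3/4}$. Combining this with $R_j\ge\mathcal E_j\nu_1^2\cdots\nu_{j-1}^2$ and $\nu_j^{2j}\le\Delta_j$ gives the first inequality in
$$
c\,\Delta_j^{1-1/(3j)}\le R_j\le2H\Delta_{j-1}. \tag{6.4}
$$
The second follows from $\|F_j\|\le\Delta_{j-1}$.

Let $\Omega=\omega\wedge M_{k-1}$. Call a state *admissible* if $R_k>0$ and $\Omega\ne0$. Nondegenerate states are admissible, and admissibility persists almost surely. Indeed, by (6.3), $\log R_k$ and $\log|\Omega|^2$ have drift bounded below. They are bounded above on finite time intervals, hence so are their local martingale parts. These parts therefore cannot tend to $-\infty$ in finite time.

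**Limit measures.** The vector $w=(Q^\top u,P^\top u,Q^\top v,P^\top v)$ solves a closed linear equation with coefficients polynomial in $(Q,P)$. So $x=(Q,P,w/|w|)$ is a diffusion.

Take a sequence $\gamma\to0$. For each $\gamma$ take an admissible initial state, and times $t\to\infty$ along which $t^{-1}\mathbb E\log|m_t|$ has a limit $\lambda_\gamma$. After passing to subsequences, the time-averaged laws of $x$ converge to invariant measures $\mu_\gamma$, and $\mu_\gamma\to\mu$.

**Lemma 6.1.**

*(a) The measure $\mu$ has all moments and is invariant under the flow of $\mathcal L_0$. If $f(Q,P)$ is a smooth first integral, polynomially bounded together with two derivatives, then $\int\mathcal L_1f\,d\mu=0$.*

*(b) Let $V_\gamma$ be smooth on admissible states, with $V_\gamma\le\kappa\log|m|+\mathrm{poly}$ for some $\kappa\ge0$. Suppose that $\gamma^{-1}\mathcal LV_\gamma$ is a function of $x$, bounded below uniformly in $\gamma$. Let $G(x_0)$ be its lower limit as $\gamma\to0$ and $x\to x_0$ through admissible states. Then $\int G\,d\mu\le\liminf\kappa\lambda_\gamma/\gamma$.*

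*Proof.* For (a), pass to the limit in $\int(\mathcal L_0+\gamma\mathcal L_1)f\,d\mu_\gamma=0$, dividing first by $\gamma$ when $\mathcal L_0f=0$. For (b), localization and Fatou's lemma give $\mathbb E\int_0^t\mathcal LV_\gamma\,ds\le\kappa\mathbb E\log|m_t|+O(1)$. Divide by $\gamma t$ and apply Fatou's lemma for weakly convergent measures, first in $t$ and then in $\gamma$. ∎

In the rest of the appendix, a long overbar denotes the time average along the flow of $\mathcal L_0$. By Birkhoff's theorem, this averaging preserves $\mu$-integrals over invariant sets. Orbits of $(Q,P)$ are bounded. Hence (6.1) and $\mathcal L_0A=Q^\top P+P^\top Q$ give, $\mu$-almost everywhere,
$$
[M,\overline A]=0,\qquad\overline{A^2}=\overline{P^\top P}=\tfrac23\overline E,\qquad M=2\,\overline{Q^\top P},\qquad\overline{T_j}=\overline{|\zeta_j|^2}=\tfrac23R_j. \tag{6.5}
$$

### 6.2. Absence of Collapse

**Lemma 6.2.** *If $1\le 2j-1\le n$, then $\mu$-almost every point of $\{R_j=0,\ \Delta_{j-1}>0\}$ is closed. Moreover $\mu(\Delta_k>0)=1$.*

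*Proof.* Let $\Theta$ be $(\zeta_j,Q^\top\xi_j/\sqrt2)$, or $M_j$ when $2j\le n$. Apply Lemma 6.1(a) to $\sqrt{\eta+|\Theta|^2}$, use (6.3), and let $\eta\to0$. This gives
$$
\Theta'=0\quad\text{almost everywhere on }\{\Theta=0\}. \tag{6.6}
$$
The columns of $\xi_j'$ lie in the range of $Q$, so $Q^\top\xi_j'=0$ implies $\xi_j'=0$. Hence, almost everywhere on $\{R_j=0\}$,
$$
0=\delta_i(\xi_j,\zeta_j)=(0,Qe_i)M_{j-1}+Z\wedge A_i\wedge M_{j-2}.
$$
Every coefficient of the last term is a combination of columns of $Z$. This proves the first claim.

For the second we use induction on $j\le k$, starting from $\Delta_0=1$. Assume $\mu(\Delta_{j-1}>0)=1$, and drop the index on $\xi,\zeta,T,R$. Fix $\Lambda>0$, and set $\epsilon=\Lambda\gamma$ and
$$
\Theta=(\zeta+\epsilon\xi,\ \epsilon\xi,\ Q^\top\xi/\sqrt2).
$$
Then $|\Theta|^2$ is comparable to $R+\epsilon^2|\xi|^2$, and $\Theta$ has dimension $d\ge2$.

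We need a refinement of (6.3). Define $g_i$ by $g_i\cdot e_l=\langle\delta_i\Theta,\iota_{e_l}\Theta\rangle/|\Theta|^2$. Expanding the squares gives
$$
\mathcal N\log|\Theta|^2=\frac{2(d-2)|\Theta'|^2+4D}{I|\Theta|^2},\qquad D=\sum_i\big(|\delta_i\Theta-\iota_{g_i}\Theta|^2+|g_i\wedge\Theta|^2\big).
$$
Let $\partial=\sum_i\partial_{ii}$, so that $\partial M=0$, $\partial\xi=0$ and $\partial\zeta=\xi$. For entries $\theta_1,\theta_2$ of $\Theta$, the identity $e_i\wedge\iota_{g_i}\theta_1=(g_i\cdot e_i)\theta_1-\iota_{g_i}(e_i\wedge\theta_1)$ yields
$$
\langle\partial\theta_1,\theta_2\rangle=\Big(\sum_ig_i\cdot e_i\Big)\langle\theta_1,\theta_2\rangle+O(|\Theta|\sqrt D).
$$
Antisymmetrize, taking $\theta_1$ in the first block and $\theta_2$ in the other two. We obtain $\epsilon|\xi|^2+|Q^\top\xi\xi^\top|\le C|\Theta|\sqrt D$. Since $\mathcal L_0\xi=\zeta$ and $\mathcal L_0\zeta=-X\xi$, it follows that
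$$
\frac1\gamma\mathcal L\log|\Theta|^2\ge2\Lambda\frac{|\zeta|^2-T+2\epsilon\langle\xi,\zeta\rangle}{|\Theta|^2}+c\Big(\frac{\epsilon|\xi|^2+|Q^\top\xi\xi^\top|}{|\Theta|^2}\Big)^2-C. \tag{6.7}
$$
Here $c,C$ are independent of $\Lambda$ and $\gamma$, and the first fraction is bounded.

Now let $x$ tend to a closed point with $R=0$, so that $(0,Qe_i)=Zc_i+o(1)$. Pair both sides with $(\zeta,-\xi)$. The $l$-th row of $Q^\top\zeta-P^\top\xi$ is $\iota_{e_l}M_j$, which is $o(\sqrt R)$ by (6.4). Thus $Q^\top\xi=Y\xi+o(\sqrt R)$ for a matrix $Y\to0$. Taking the inner product with $Q^\top\xi$ gives
$$
T=o\big(|Q^\top\xi\xi^\top|+R\big).
$$
If the middle term of (6.7) stays bounded as also $\gamma\to0$, then $T+\epsilon^2|\xi|^2=o(|\Theta|^2)$, and the first fraction tends to $1$. So the lower limit of (6.7) at such a point is at least $2\Lambda-C$.

Where $R>0$, the lower limit is at least $2\Lambda(|\zeta|^2-T)/R-C$. The first term integrates to zero over $\{R>0\}$ by (6.5). Lemma 6.1(b), with $\kappa=0$, now gives $2\Lambda\mu(R=0)\le C$. As $\Lambda$ is arbitrary, $R>0$ almost everywhere.

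Finally, (6.6) gives $T=0$ almost everywhere on the invariant set $\{\Delta_j=0\}$. There $R=\frac32\overline T=0$, so this set is null. ∎

### 6.3. Proof of Proposition 3.1

Here $3\le n\le2N+1$ and $k=\lfloor n/2\rfloor$. Write $\Delta,R,T$ for $\Delta_k,R_k,T_k$. Put $\beta=1/2$ for even $n$ and $\beta=1$ for odd $n$, so that $M_k$ has dimension $2\beta$.

We first show that $\lambda_-/\gamma\to\infty$ uniformly over admissible initial states. Otherwise there is a limit measure $\mu$ with $\lambda_\gamma/\gamma$ bounded above. Steps 1–3 show that $\mu$ then has little mass near $\Delta=0$. Step 4 shows that this contradicts stationarity.

**Step 1: consequences of slow growth.** Put $\rho(\Theta)=|\Theta'|^2/|\Theta|^2$, and apply Lemma 6.1(b) to $\log|\omega|^2$. By (6.3), $\rho(\omega)=|y|^2/|\omega|^2$ is integrable on $\{\omega\ne0\}$, and $y=0$ almost everywhere on the invariant set $\{\omega=0\}$.

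On an orbit where $\omega$ and $y$ vanish, so do $\dot y=P^\top u+Q^\top v$ and $\ddot y=2P^\top v-2Ay$. This forces $w=0$, which is impossible. Thus $\omega\ne0$ almost everywhere, and $\Omega\neq0$ by Lemma 6.2. In statements about $\mu$ we normalize $|\omega|=1$. The last identity in (6.1) and stationarity give
$$
\overline A\omega=-M\overline y. \tag{6.8}
$$

Let $\Theta$ be $\omega$, or $\Omega$ when $n$ is odd. Its dimension is at least $3$, so $\rho(\Theta)\in L^1(\mu)$ as above. Suppose that $f(x)$ is a bounded first integral, smooth on admissible states, with $\mathcal L_1f\ge-C_1\rho(\Theta)-C_2$. Lemma 6.1(b), applied to $f+IC_1\log|\Theta|^2$, gives
$$
\int\mathcal L_1f\,d\mu\le CC_1, \tag{6.9}
$$
where $C$ is independent of $f$ and $C_2$.

**Step 2: for odd $n$, almost every point is closed.** Let $\mathbf e=*M_k=\sqrt\Delta\,e$, where $*$ is the Hodge star. The unit vector $e$ spans $\ker M$. By (6.5) it is an eigenvector of $\overline A$, so (6.8) gives
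$$
(e^\top\overline Ae)(e\cdot\omega)=0.
$$
Where the first factor vanishes, $Ae=0$ almost everywhere.

For the second factor, let $g=\mathbf e\cdot\omega/|\omega|$ and $f=\chi(H)\sqrt{\eta+g^2}$, with $\chi\ge0$ a smooth cutoff. Uniformly in $\eta\le1$,
$$
\mathcal L_1f\ge\chi\,\frac{\eta\,\Gamma(g)}{(\eta+g^2)^{3/2}}-C(1+\rho(\omega)).
$$
By (6.9), $\Gamma(g)=0$ almost everywhere on $\{g=0\}$. On that set, therefore,
$$
\delta_i(\omega\wedge M_k)=y_iM_k+\omega\wedge A_i\wedge M_{k-1}=0.
$$
Contracting with $e$ gives $(A_i\cdot e)\Omega=0$, so again $Ae=0$.

Hence $T_{k+1}=\Delta|Ae|^2=0$ almost everywhere, and $R_{k+1}=0$ by (6.5). Thus $Ze=0$, and by Lemma 6.2 almost every point is closed. We may take $c_i\perp e$.

**Step 3: the mass near $\Delta=0$.** Fix $L$, and let $\mathcal K=\{H\le L,\ R\ge1/L,\ \Delta\le\eta_0\}$ with $\eta_0=\eta_0(L)$ small. Constants in this step depend on $L$. We claim that
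$$
\mu(\mathcal K\cap\{\Delta\le\eta\})=o(\eta^\beta)\qquad(\eta\to0). \tag{6.10}
$$

On $\mathcal K$, (6.4) bounds $\nu_1,\dots,\nu_{k-1}$ below, so $\nu=\nu_k$ is comparable to $\sqrt\Delta$. Almost everywhere $R=\Delta\sum_{r\le k}\mathcal E_r/\nu_r^2$, using Step 2 for odd $n$. Hence $\mathcal E_k\ge c$ if $\eta_0$ is small.

Write $\Pi=\Pi_k$ and $\omega_b=\sum_{r<k}\Pi_r\omega$. By (6.5), $\overline A\Pi=\alpha\Pi$ for a scalar $\alpha$, and
$$
\tfrac23\mathcal E_k=\overline{|\Pi A|^2}\le C\operatorname{tr}(\overline A\Pi)=2C\alpha.
$$
So $\alpha\ge c$, and (6.8) gives $\overline{|y|^2}\ge c|\Pi\omega|^2/\nu^2$.

Expand $\delta_i\Omega=y_iM_{k-1}+\omega\wedge A_i\wedge M_{k-2}$ in the normal form basis, ignoring monomials that contain $e$. The part with exactly one factor from the $k$-th plane has norm at least $c|\omega_b||\Pi A_i|-C|\Pi\omega|$. The part with no such factor has norm at least $c|y_i|-C|\omega_b|$. Averaging gives
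$$
|\omega_b|^2\le C\big(\overline{|\Omega'|^2}+|\Pi\omega|^2\big),\qquad|\Pi\omega|^2/\nu^2\le C\big(\overline{|\Omega'|^2}+|\omega_b|^2\big).
$$
For small $\eta_0$ these combine into
$$
|M^+\omega|^2\le C\,\overline{|\Omega'|^2}\qquad\text{almost everywhere on }\mathcal K. \tag{6.11}
$$

*Even $n$.* Now $n\ge4$ and $\Omega$ has dimension $2$. For $S=\eta|\omega|^2+|\Omega|^2$, (6.2) gives
$$
\begin{aligned}
\tfrac I4S^2\mathcal N\log S&\ge S\big(2\eta|y|^2+|\Omega'|^2\big)-\big(\eta|\omega||y|+|\Omega||\Omega'|\big)^2\\
&=\eta S|y|^2+\eta\big(|\omega||\Omega'|-|y||\Omega|\big)^2\ \ge\ \tfrac\eta2|\omega|^2|\Omega'|^2 .
\end{aligned}
$$
Apply Lemma 6.1(b) to $\log S$. Since (6.11) implies $\overline{|\Omega'|^2}\ge c$, we obtain $\mu(\mathcal K\cap\{|\Omega|^2\le\eta\})\le C\eta$.

On $\mathcal K$ we also have $|\Omega'|^2\le C(1+|y|^2)$, so $|M^+\omega|^2$ is integrable there by (6.11). Moreover $|\Omega|^2=\Delta|M^+\omega|^2$. For each $\theta>0$, the condition $\Delta\le\eta$ therefore implies
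$$
|\Omega|^2\le\theta\sqrt\eta\qquad\text{or}\qquad|M^+\omega|^2\ge\theta/\sqrt\eta.
$$
Within $\mathcal K$, these events have total mass at most $C\theta\sqrt\eta+o(\sqrt\eta)$. Letting $\theta\to0$ proves (6.10).

*Odd $n$.* Put $\hat\Omega=\Omega/|\Omega|$, $\rho=\rho(\Omega)$ and $s=|e\wedge\hat\Omega|\le1$. By (6.11), the function
$$
s^2/\Delta=|M^+\omega|^2/|\Omega|^2\le C\overline\rho
$$
is integrable on $\mathcal K$.

Let $\chi(H,R,\Delta)\ge0$ be a smooth cutoff supported in $\mathcal K$. Set $r=\sqrt{\eta+\Delta}$ and $h=\chi r^{-1}\mathbf e\wedge\hat\Omega$, so that $|h|\le\chi s$. The first and second $\partial_{il}$-derivatives of $\mathbf e/r$ are $O(r^{-1})$ and $O(r^{-2})$. Those of $\hat\Omega$ are $O(\sqrt\rho)$ and $O(\rho)$. Furthermore
$$
\partial_{il}h=\chi r^{-1}\partial_{il}\mathbf e\wedge\hat\Omega+O(\chi s/r+\sqrt\rho+1).
$$
From $\mathcal N|h|^2=2\Gamma(h)+2\langle h,\mathcal Nh\rangle$ we obtain, uniformly in $\eta\le1$,
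$$
\mathcal L_1|h|^2\ge\frac{\chi^2}{r^2}\Big(c\sum_{i,l}|\partial_{il}\mathbf e\wedge\hat\Omega|^2-Cs\Big)-C(1+\rho). \tag{6.12}
$$

To bound the sum, let $Y$ be the skew map $z\mapsto*(e\wedge z\wedge M_{k-1})$. Then $\sum_l(e\cdot e_l)\partial_{il}\mathbf e=-YA_i$, and $|YA|^2=T$ by Step 2. Also $\hat\Omega=\pm e\wedge M_{k-1}/|M_{k-1}|+O(s)$. The sum in (6.12) is therefore at least
$$
c|Y^2A|^2-Cs\ge c'T^2-Cs,
$$
where we used $T=-\langle Y^2A,A\rangle$.

Now $\overline{T^2}\ge4R^2/9$, and $\chi,r,s$ are first integrals. So (6.9) gives
$$
\int\frac{\chi^2}{r^2}d\mu\le C+C\int\frac{\chi^2s}{r^2}d\mu\le C+\frac12\int\frac{\chi^2}{r^2}d\mu+C'\int_{\mathcal K}\frac{s^2}\Delta d\mu.
$$
Letting $\eta\to0$ shows that $\chi^2/\Delta$ is integrable. Since $L$ and $\chi$ are arbitrary, (6.10) follows.

**Step 4: the contradiction.** Almost everywhere $\Gamma(\Delta)=4\Delta T/I$. This is immediate for even $n$, where $M_k$ has a single component. For odd $n$, Step 2 gives $\partial_{il}\Delta=2\Delta\,c_i\cdot e_l$ and $T=\Delta\sum|c_i|^2$.

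For $\eta\le1$ let $\phi=2\sqrt{\eta+\Delta}$ if $n$ is even, and $\phi=\log(\eta+\Delta)$ if $n$ is odd. Its derivative in $\Delta$ is $\phi'=(\eta+\Delta)^{-\beta}$, and
$$
J_\eta:=\mathcal N\phi=\frac{4\beta\eta T}{I(\eta+\Delta)^{1+\beta}}.
$$
By Lemmas 6.1(a) and 6.2,
$$
\int J_\eta\,d\mu=2k\int\Delta\phi'\,d\mu\ \longrightarrow\ 2k\int\Delta^{1-\beta}d\mu>0\qquad(\eta\to0). \tag{6.13}
$$
On the other hand, (6.10) and the layer-cake formula show that the integral of $J_\eta$ over $\{H\le L,\ R\ge1/L\}$ tends to zero. To reach a contradiction, it remains to show that the integral over the complement is small for large $L$, uniformly in $\eta$.

The functions $\phi$ are bounded in $L^2(\mu)$. For even $n$ this follows from the moment bounds. For odd $n$, (6.4), (6.5) and (6.13) give $\mu(\eta/2<\Delta\le\eta)\le C\eta^{1/(3k)}$, which suffices.

For a first integral $U$ as in Lemma 6.1(a), that lemma applied to $U\phi$ reads
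$$
\int UJ_\eta\,d\mu=\int\big(2kU\Delta\phi'-\phi\,\mathcal L_1U-2\phi'\,\Gamma(\Delta,U)\big)d\mu. \tag{6.14}
$$
First take $U=H$. For even $n$ we have $|\phi'\Gamma(\Delta,U)|\le C\sqrt{T\,\Gamma(U)}$. For odd $n$, the relation $Pc_i=Qe_i$ gives $\Gamma(\Delta,H)=2\Delta|Q|^2/I$. In both cases $\sup_\eta\int HJ_\eta\,d\mu<\infty$.

Next take $U=\ell_1-\ell_\varepsilon$, where $\ell_\varepsilon=\log(\varepsilon+R)$ and $\varepsilon$ is small. By (6.3) and Lemma 6.1(a), $\mathcal N\ell_\varepsilon\ge0$ and $\int\mathcal N\ell_\varepsilon\,d\mu\le2k$. We bound the three terms of (6.14) from above, uniformly in $\eta$.

- The first is $o(\log(1/\varepsilon))$ by dominated convergence, since $R>0$ almost everywhere.
- The second is at most $C+\int\max(\phi,0)\,\mathcal N\ell_\varepsilon\,d\mu\le C'$. Indeed $\phi\le3$ where $\Delta\le1$. Elsewhere $R\ge c$, and so $\mathcal N\ell_\varepsilon\le\mathrm{poly}$.
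- For even $n$, Lemma 6.1(a) applied to $\ell_\varepsilon^2$ gives $\int\Gamma(\ell_\varepsilon)d\mu=-\int\ell_\varepsilon\mathcal L_1\ell_\varepsilon\,d\mu\le C\log(1/\varepsilon)$. The third term is then $O(\sqrt{\log(1/\varepsilon)})$.
- For odd $n$, write $R=|\Theta|^2$ with $\Theta$ of dimension $3$. Closedness gives $\Gamma(\Delta,R)=4\Delta|\Theta'|^2/I$, so $|\phi'\Gamma(\Delta,\ell_\varepsilon)|\le2\mathcal N\ell_\varepsilon$ by (6.3). The third term is then $O(1)$.

Since $U\ge0$, and $U\ge\log(1/(2\varepsilon))$ on $\{R\le\varepsilon\}$, we conclude that $\sup_\eta\int_{\{R\le\varepsilon\}}J_\eta\,d\mu\to0$ as $\varepsilon\to0$. Hence $\int J_\eta\,d\mu\to0$, contradicting (6.13).

**Step 5: conclusion.** For small $\gamma$ we now have $\lambda_-\ge2K\gamma$ from every admissible state. Let $Y_t=t^{-1}\log(|m_t|/|m_0|)$. By (2.2) and the moment bounds, $\limsup\mathbb EY_t^2\le C$, whatever the initial state. Cauchy–Schwarz gives $\mathbb P(Y_t\ge K\gamma)\ge cK^2\gamma^2$ for all large $t$.

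The shift-invariant event $\{\limsup_{t\in\mathbb N}Y_t\ge K\gamma\}$ thus has probability bounded below over all admissible states. Since admissibility persists, Lévy's zero–one law shows that it has probability one.

Given $B$, project $\bar z_t$ onto the direction of $m_t$. A Gaussian with mean one has density bounded on $[-\frac12,\frac12]$, uniformly in its variance. Therefore
$$
\mathbb P(|\bar z_t|\le\varepsilon|m_t|\mid B)\le C\varepsilon.
$$
It follows that $\mathbb E\log|\bar z_t|\ge\mathbb E\log|m_t|-C$. By Borel–Cantelli, also $|\bar z_t|\ge t^{-2}|m_t|$ for all large integers $t$. This proves both growth statements.

Under an invariant probability measure, $(Q,P)$ has all moments, so $\log(1+|\bar z_t|^2)$ has integrable increments by Itô's formula. By Birkhoff's theorem $t^{-1}\log(1+|\bar z_t|^2)$ converges almost surely along the integers, and by stationarity the limit is zero. The nondegenerate ensembles must therefore have measure zero. ∎

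### 6.4. Proof of Proposition 4.1

Now $k=N$ and $a:=n-2N\ge2$. The form $M_N$ has dimension $a+1$, so $\Delta=\Delta_N$ stays positive by the argument used for admissibility. Then $Z$ has rank $2N$, and the state is closed with $c_i=M^+A_i$. Also
$$
m=-ZM^+\omega,\qquad\Omega=\pm\iota_{M^+\omega}M_N,\qquad|m|\le\|Z\|\,|\Omega|/|M_N|.
$$
Put $f=M^+\omega/|M^+\omega|$, $\tau=\sum|c_i|^2$ and $\sigma=\sum(c_i\cdot f)^2=|AM^+f|^2$. Both $M_N$ and $\Omega$ are decomposable, so equality in (6.2) gives
$$
\mathcal L\log|M_N|=\gamma\Big(\frac{a-1}I\tau-N\Big),\qquad\mathcal L\log|\Omega|=\gamma\Big(\frac aI(\tau-\sigma)-N\Big). \tag{6.15}
$$

**Part 1.** As in Lemma 6.1(b), the first identity gives $\limsup t^{-1}\mathbb E\int_0^t\tau\,ds\le NI/(a-1)$. The martingale parts in (6.15) have quadratic variation at most $C\gamma\int\tau\,ds$, so they have mean zero. Subtracting the two identities yields
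$$
\mathbb E\log|m_t|\le O(1)+\frac\gamma I\,\mathbb E\int_0^t(\tau-a\sigma)\,ds.
$$
This proves part 1. Fatou's lemma, and Lemma 6.1(b) applied to $\log|\Omega|$, show further that every limit measure satisfies
$$
\frac aI\int(\tau-\sigma)d\mu-N\le\liminf\frac{\lambda_\gamma}\gamma\le\limsup\frac{\lambda_\gamma}\gamma\le\frac N{a-1}-\frac aI\int\sigma\,d\mu. \tag{6.16}
$$

**Part 2.** By (6.5),
$$
1=f\cdot MM^+f=2\,\overline{Qf\cdot PM^+f}\le2\big(\overline{\|X\|}\;\overline\sigma\big)^{1/2}.
$$
Jensen's inequality gives $\int\sigma\,d\mu\ge(4\int\|X\|\,d\mu)^{-1}$. To bound the last integral, set
$$
\mathsf L=\begin{pmatrix}X&\sqrt2P\\\sqrt2P^\top&-A\end{pmatrix},\qquad\mathsf K=\frac1{\sqrt2}\begin{pmatrix}0&Q\\-Q^\top&0\end{pmatrix},\qquad\mathsf Q=\sqrt2\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix}.
$$
Then $\mathcal L_0\mathsf L=[\mathsf K,\mathsf L]$. Let $z$ be the unique number above the spectrum of $\mathsf L$ for which $G=(z-\mathsf L)^{-1}$ has trace $I/192$. It is a smooth first integral to which Lemma 6.1(a) applies, and $z\ge\|X\|$.

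Direct computation gives $\mathcal L_0\operatorname{tr}(G^2\mathsf Q)=\operatorname{tr}\big(G^2(3\mathcal F\mathsf L-2\mathsf L)\big)$. Since $\mathcal Fz=\operatorname{tr}(G^2\mathcal F\mathsf L)/\operatorname{tr}G^2$, we obtain
$$
\overline{\mathcal Fz}=\frac23\Big(z-\frac{\operatorname{tr}G}{\operatorname{tr}G^2}\Big)\ge\frac23\Big(z-\frac{N+n}{\operatorname{tr}G}\Big)\ge\frac23(z-288).
$$
With $S_{il}=\partial_{il}\mathsf L$, implicit differentiation gives
$$
\partial_{il}z=\frac{\operatorname{tr}(G^2S_{il})}{\operatorname{tr}G^2},\qquad\partial_{il}^2z=\frac{2|G(S_{il}-\partial_{il}z)G^{1/2}|^2}{\operatorname{tr}G^2}.
$$
Here $S_{il}=\sqrt2(\alpha_i\beta_l^\top+\beta_l\alpha_i^\top)$, with $\alpha_i=(Qe_i,0)$ and $\beta_l=(0,e_l)$. Consequently
$$
\sum|GS_{il}G^{1/2}|^2\le8\|X\|\operatorname{tr}G^2\operatorname{tr}G,\qquad\sum(\partial_{il}z)^2\le8\|X\|.
$$
Using $\operatorname{tr}G^3\le\operatorname{tr}G^2\operatorname{tr}G$, we find $\mathcal Nz\le64\|X\|\operatorname{tr}G/I\le z/3$. Lemma 6.1(a) now gives $\int z\,d\mu\le576$.

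The right side of (6.16) is thus at most $N/(a-1)-a/(2304I)$, which is less than $-10^{-4}$ when $I\ge10^4N$. The sequences defining $\mu$ were arbitrary, so the bound on $\lambda_+$ follows.

For small $\gamma$, Lemma 6.2 gives $\mu_\gamma(\Delta>0)>0$. Hence $(Q,P)$ has an ergodic invariant law carried by the absorbing set $\{\Delta>0\}$. By Oseledets' theorem, almost every solution of (2.2) grows at the top Lyapunov exponent of this stationary process. The convergence also holds in mean, by the moment bounds, so that exponent is negative. If $\Psi_{t,s}$ is the propagator of (2.2), the integral
$$
\bar z_t=\sqrt{2\gamma/I}\int_{-\infty}^t\Psi_{t,s}(0,Q_s\,db_s)
$$
therefore converges and gives a stationary solution of (2.1).

**Part 3.** The function $\tau$ is $\mu$-integrable by Fatou's lemma. Applying Lemma 6.1(a) to $\log(\eta+\Delta)$, with dominated convergence, gives $\int\tau\,d\mu=I/(a-1)$. If $\overline\sigma=\overline\tau/2$, both ends of (6.16) equal $(2-a)/(2(a-1))$. This is the claim, because $a=I-3$.

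For $N=1$ the flow is planar motion under the central force $-|Q|^2Q$. In polar coordinates,
$$
r^2\dot\theta=\nu,\qquad\tau=r^4/\nu^2,\qquad\sigma=\tau\cos^2(\theta-\theta_0).
$$
Thus $\overline\sigma=\overline\tau/2$ on circular orbits. It holds on any other orbit provided that the angle $\vartheta$ swept in one radial period is not a multiple of $\pi$.

By scaling, $\vartheta$ is a positive continuous function of $H/\nu^{4/3}$ on an interval. Linearization shows that it tends to $2\pi/\sqrt6<\pi$ at the circular end. It therefore suffices to exclude $\vartheta=\pi$.

Suppose that $\vartheta=\pi$, and measure $\theta$ from a maximum of $r$. Then $r$ is even, $\pi$-periodic and strictly decreasing on $[0,\pi/2]$. Over one period,
$$
\int r^2\cos2\theta\,dt=\nu^{-1}\int r^4\cos2\theta\,d\theta>0.
$$
This contradicts $[M,\overline A]=0$, which holds on every periodic orbit by (6.1). ∎

### 6.5. Proof of Proposition 4.2

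For small $\varepsilon>0$, the Mathieu equation $\ddot u+(1+\varepsilon\cos2t)u=0$ has hyperbolic monodromy [10]. By rescaling time, so does
$$
\ddot u+\gamma\dot u+x(t)u=0,\qquad x(t)=\kappa^2(1+\varepsilon\cos2\kappa t),
$$
when $\kappa$ is large. Let $Q_*(t)=\sqrt{x(t)}\,(\mathrm{Id}_N,0)$. Hyperbolicity provides an expanding invariant cone, which survives small perturbations. Hence there are $\varrho>1$ and a tube around $(Q_*,\dot Q_*)$ with the following property: if $(Q,P)$ stays in the tube for $j$ periods, the propagator of (2.2) over that time has norm at least $c\varrho^j$.

While $Q$ has rank $N$, the noise in $P$ is nondegenerate. By the support theorem [9], the process follows any smooth path of rank-$N$ matrices with matching initial position and velocity, to any accuracy in $(Q,P)$, with positive probability.

Take a small closed ball around $(Q_*(0),\dot Q_*(0))$. From each of its points, the process has positive probability of staying in the open tube for one period and ending in the interior of the ball. By lower semicontinuity this probability is at least some $\pi_0>0$.

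Since $n\ge N+1$, the rank-$N$ matrices form a connected set. From any state with $\det X>0$, the process therefore reaches the ball at time $1$ through such matrices with positive probability. On this event the conditional covariance of $\bar z_1$ is positive definite, so it is bounded below with positive probability. For $p\ge2$ and $t$ in the $j$-th subsequent period, we conclude that
$$
\mathbb E|\bar z_t|^p\ge c\,(\pi_0\varrho^p)^j.
$$
Choose $p$ with $\pi_0\varrho^p>1$. Integrating over the initial state and using Fatou's lemma gives the statement about invariant measures. ∎

## References

1. J. Batson, D. Spielman, N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. 41 (2012).
2. P. Baxendale, L. Goukasian, *Lyapunov exponents for small random perturbations of Hamiltonian systems*, Ann. Probab. 30 (2002).
3. J. Bedrossian, A. Blumenthal, S. Punshon-Smith, *A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations*, Invent. Math. 227 (2022). See also the survey [4].
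4. J. Bedrossian, A. Blumenthal, S. Punshon-Smith, *Lower bounds on the Lyapunov exponents of stochastic differential equations*, arXiv:2109.01227.
5. Y. Chen, *New affine invariant ensemble samplers and their dimensional scaling*, arXiv:2505.02987.
6. A. Fordy, S. Wojciechowski, I. Marshall, *A family of integrable quartic potentials related to symmetric spaces*, Phys. Lett. A 113 (1986).
7. A. Garbuno-Inigo, F. Hoffmann, W. Li, A. Stuart, *Interacting Langevin diffusions: gradient structure and ensemble Kalman sampler*, SIAM J. Appl. Dyn. Syst. 19 (2020).
8. A. Garbuno-Inigo, N. Nüsken, S. Reich, *Affine invariant interacting Langevin dynamics for Bayesian inference*, SIAM J. Appl. Dyn. Syst. 19 (2020).
9. N. Ikeda, S. Watanabe, *Stochastic Differential Equations and Diffusion Processes*, 2nd ed., North-Holland, 1989, Section VI.8.
10. D. Jordan, P. Smith, *Nonlinear Ordinary Differential Equations*, 4th ed., Oxford, 2007, Chapter 9.
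11. D. Kelly, A. Majda, X. Tong, *Concrete ensemble Kalman filters with rigorous catastrophic filter divergence*, Proc. Natl. Acad. Sci. USA 112 (2015).
12. B. Leimkuhler, C. Matthews, J. Weare, *Ensemble preconditioning for Markov chain Monte Carlo simulation*, Stat. Comput. 28 (2018).
13. Z. Liu, A. Stuart, Y. Wang, *Second order ensemble Langevin method for sampling and inverse problems*, arXiv:2208.04506.
14. M. Pinsky, V. Wihstutz, *Lyapunov exponents of nilpotent Itô systems*, Stochastics 25 (1988).
15. H. Y. Tan, Y. Chen, *Geometric ergodicity of affine invariant ensemble Langevin and its discrete time variants*, arXiv:2609.03326.
16. H. Y. Tan, Y. Chen, *Affine invariant exponential convergence for covariance preconditioned mean-field Langevin*, arXiv:2612.12191.
17. C. Villani, *Hypocoercivity*, Mem. Amer. Math. Soc. 202 (2009).
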